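\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\title{Absolute monotonicity of Tops{\o}e's entropy ratio\\ by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\CC{\mathbb C}
\newcommand\ep\varepsilon
\newcommand\si\sigma
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\begin{document}
\maketitle

\begin{abstract}
Tops{\o}e's entropy ratio is
\begin{equation*}
R(p):=\frac{\ln\bigl(H(p)/\ln 2\bigr)}{\ln\bigl(4p(1-p)\bigr)},
\end{equation*}
where $H$ is the binary entropy in nats. Van de Graaf and Pinelis recently
proved that $R$ is a power series in $(1-2p)^2$ whose coefficients are the
strictly positive moments of a measure on $[0,1]$. In particular, $R$ is
convex, as Tops{\o}e had conjectured. We give a short, self-contained proof.
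It writes $R$ as an average of values of the corresponding derivative ratio
and obtains the measure from Cauchy's integral formula. No quotient criterion
and no numerical verification is needed.
\end{abstract}

Write $H(p):=-p\ln p-(1-p)\ln(1-p)$ for $0<p<1$. We study the functions
\begin{equation*}
R(p):=\frac{\ln\bigl(H(p)/\ln 2\bigr)}{\ln\bigl(4p(1-p)\bigr)}
\quad\text{and}\quad
r(x):=R\Big(\frac{1-x}2\Big)
\end{equation*}
on $[0,1]$ and $[-1,1]$, respectively. At $p=0$, $1/2$, and $1$, the value
of $R$ is understood as a limit.

\begin{theorem}[\cite{deGraaf,pin26}]\label{thm:main}
For some finite positive Borel measure $\nu$ on $[0,1]$ and all
$x\in[-1,1]$,
\begin{equation}\label{eq:series}
r(x)=\sum_{n\ge0}d_nx^{2n},\quad\text{where}\quad
d_n:=\int_{[0,1]}t^n\,\nu(dt).
\end{equation}
The Hausdorff moments $d_0,d_1,\dots$ are strictly positive, and their sum
is~$1$. Every derivative $r^{(k)}$, $k\ge0$, is nonnegative on $[0,1)$ (that
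is, $r$ is absolutely monotone there) and strictly positive on $(0,1)$.
Furthermore,
\begin{equation*}
R''(p)>R''(1/2)>0\quad\text{for }p\in(0,1)\setminus\{1/2\},
\end{equation*}
and $R$ is strictly convex on $[0,1]$.
\end{theorem}

The convexity of $R$ is Conjecture~6.2 of Tops{\o}e \cite{topsoe01}.
Pinelis \cite[Section~2.2]{pin01} proposed to approach it through the ratio
of the derivatives of the two logarithms. It was first proved by van de Graaf
\cite{deGraaf}, who used the method that Berg \cite{berg} had applied to
another conjecture of Tops{\o}e. He continued $r(\sqrt s)$ to a slit plane,
computed its boundary values, analyzed its behavior at $1$ and at $\infty$,
and established the sign of the boundary density with the help of interval
arithmetic. Pinelis \cite{pin26} then gave a real-variable proof of
Theorem~\ref{thm:main} as stated above. He proved a general criterion for
quotients of Stieltjes transforms, by partial fractions, discretization, and
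weak compactness. He applied it to the derivative ratio, built a monotone
density from the resulting measure, and applied the criterion again.

We keep the slit plane of \cite{deGraaf}, the derivative ratio of
\cite{pin01}, and the two integrals that express this ratio in \cite{pin26}.
The new step is the identity
\begin{equation}\label{eq:average}
r(\sqrt s)=\int_0^1E\bigl(1-(1-s)^\theta\bigr)\,d\theta,
\qquad 0<s<1,
\end{equation}
in which $E$ is the derivative ratio. When $s$ approaches the slit from above,
the points $1-(1-s)^\theta$ with $0<\theta<1$ tend to interior points of the
upper half-plane. It is therefore enough to know that $E$ is bounded and maps
this half-plane into itself. Both facts follow from one comparison of
arguments. Unlike the proof in \cite{pin26}, ours uses complex variables, but
only the most basic facts about them.

\section{An averaging lemma}

Put $\Omega:=\CC\setminus[1,\infty)$ and $\CC_+:=\{z\colon\Im z>0\}$.
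Arguments, logarithms, and powers take their principal values. For
$z\in\Omega$ and $\theta\in[0,1]$, put
\begin{equation*}
z_\theta:=1-(1-z)^\theta.
\end{equation*}
This point lies in $\Omega$, and it is real if $z$ is real.

\begin{lemma}\label{lem:average}
Suppose that $E$ is holomorphic and bounded on $\Omega$, that $E\ge0$ on
$(-\infty,1)$, and that $\Im E>0$ on $\CC_+$. Define
\begin{equation*}
D(z):=\int_0^1E(z_\theta)\,d\theta\qquad(z\in\Omega).
\end{equation*}
Then there is a finite positive Borel measure $\nu$ on $[0,1]$, with a
strictly positive density on $(0,1)$, such that
\begin{equation*}
D(s)=\int_{[0,1]}\frac{\nu(dt)}{1-st}\qquad(s<1).
\end{equation*}
\end{lemma}

\begin{proof}
Like $E$, the function $D$ is holomorphic and bounded on $\Omega$ and
nonnegative on $(-\infty,1)$. In particular, $D(\bar z)=\overline{D(z)}$.
If $\si>1$ and $0<\theta<1$, then, as $\ep\downarrow0$,
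\begin{equation*}
(\si+i\ep)_\theta\longrightarrow
1-(\si-1)^\theta e^{-i\pi\theta}\in\CC_+.
\end{equation*}
By dominated convergence, $D(\si+i\ep)$ has a limit, whose imaginary part is
\begin{equation}\label{eq:w}
\pi w(\si):=\int_0^1\Im E\bigl(1-(\si-1)^\theta e^{-i\pi\theta}\bigr)\,
d\theta>0.
\end{equation}

Fix $s<1$. Cauchy's formula gives
\begin{equation*}
D(s)-D(0)=\frac1{2\pi i}\oint\Big(\frac1{z-s}-\frac1z\Big)D(z)\,dz,
\end{equation*}
where the keyhole contour bounds the set of points $z$ with $|z|<N$ at
distance more than $\ep$ from $[1,\infty)$, for large $N$ and small $\ep$.
Since $D$ is bounded and the kernel is $O(|z|^{-2})$ at infinity, the two
circular parts contribute $O(\ep)+O(1/N)$. Letting $\ep\downarrow0$ and then
$N\to\infty$, we get, again by dominated convergence,
\begin{equation*}
D(s)=D(0)+\int_1^\infty\Big(\frac1{\si-s}-\frac1\si\Big)w(\si)\,d\si.
\end{equation*}
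As $s\downarrow-\infty$, the integrand decreases to $-w(\si)/\si$, while
$D(s)$ stays nonnegative. Hence
$c:=D(0)-\int_1^\infty w(\si)\,d\si/\si\ge0$, and
\begin{equation*}
D(s)=c+\int_1^\infty\frac{w(\si)\,d\si}{\si-s}
=c+\int_0^1\frac1{1-st}\,\frac{w(1/t)}t\,dt.
\end{equation*}
So we may take for $\nu$ the measure with mass $c$ at $0$ and density
$w(1/t)/t$ on $(0,1)$. Its total mass is $D(0)$.
\end{proof}

\paragraph{Remark.}
The contour argument is the classical Stieltjes inversion in an easy special
case, and the mass at $0$ is found as in \cite[Section~2]{liuPego}. A reader
may prefer to quote the Pick-function characterization of moment sequences
\cite[Theorem~1]{liuPego}: a function that is holomorphic on $\Omega$,
nonnegative on $(-\infty,1)$, and has nonnegative imaginary part on $\CC_+$
is the generating function of a Hausdorff moment sequence. It applies to $D$
at once, because $z\mapsto z_\theta$ maps $\CC_+$ into itself for
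$0<\theta\le1$. The same reasoning, applied to
$(y-1)/\ln y=\int_0^1y^\theta\,d\theta$, is the familiar proof that the
logarithmic mean is operator monotone.

\section{The moment representation}

For $z\in\Omega$ and $t\in[0,1]$, define
\begin{equation*}
A_t(z):=\int_0^t\frac{du}{1-zu^2},\qquad A:=A_1,\qquad
B(z):=\int_0^1\frac{dt}{(1+t)(1-zt^2)}.
\end{equation*}
These functions are holomorphic on $\Omega$; the integrals $A$ and $B$ are
those of \cite[Section~2]{pin26}. We shall apply Lemma~\ref{lem:average} to
\begin{equation*}
E:=\frac A{2B}.
\end{equation*}

\paragraph{The hypotheses of the lemma.}
On $(-\infty,1)$ we have $0<A<2B$, so $0<E<1$ there. Now fix $z\in\CC_+$.
We claim that
\begin{equation}\label{eq:args}
0<\arg A_t(z)<\arg A(z)<\pi/2\qquad(0<t<1).
\end{equation}
For $0<u\le1$, the number $1/(1-zu^2)$ has positive imaginary part, and the
ratio of its real part to its imaginary part is $(u^{-2}-\Re z)/\Im z$, which
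strictly decreases in $u$. Thus $A_t(z)\in\CC_+$, and $\cot\arg A_t(z)$ is the
mean of this ratio over $(0,t)$ with the weight $\Im\bigl(1/(1-zu^2)\bigr)$.
Such a mean strictly decreases in $t$, which proves the first two
inequalities. For the third, note that $\zeta:=\sqrt z$ lies in the open
first quadrant. So does
\begin{equation*}
2\zeta A(z)=\ln(1+\zeta)-\ln(1-\zeta),
\end{equation*}
because $|1+\zeta|>|1-\zeta|$ and $\arg(1+\zeta)>0>\arg(1-\zeta)$. Hence the
quotient $2A(z)$ of these two numbers has positive real part.

Integrating by parts in $B=\int_0^1(1+t)^{-1}\,\partial_tA_t\,dt$, we find
that
\begin{equation*}
\frac{2B(z)}{A(z)}=1+2\int_0^1\frac{A_t(z)}{A(z)}\,\frac{dt}{(1+t)^2}.
\end{equation*}
By \eqref{eq:args}, the last integral has positive real part and negative
imaginary part. Therefore $B(z)\ne0$, $|E(z)|<1$, and $\Im E(z)>0$. By
conjugation, $B\ne0$ and $|E|<1$ on the lower half-plane as well. So $E$
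satisfies the hypotheses of Lemma~\ref{lem:average}. Let $D$ and $\nu$ be as
in that lemma.

\paragraph{The derivative ratio and its average.}
The function $h(x):=H((1-x)/2)$ on $(-1,1)$ satisfies $h(0)=\ln2$,
$h'(0)=0$, and $h''(x)=-1/(1-x^2)$. Hence $h'(x)=-xA(x^2)$. Taylor's formula
with integral remainder, together with $\ln2=\int_0^1dt/(1+t)$, gives
\begin{equation*}
h(x)=\int_0^1\Big(\frac1{1+t}-\frac{x^2(1-t)}{1-x^2t^2}\Big)dt
=(1-x^2)B(x^2).
\end{equation*}
It follows that $F(s):=\ln\bigl(h(\sqrt s)/\ln2\bigr)$ satisfies $F(0)=0$ and
$F'(s)=-E(s)/(1-s)$ for $0<s<1$. In other words, $E$ is the ratio of the
derivatives of $F(s)$ and $\ln(1-s)$.

Fix $s\in(0,1)$. As $\theta$ runs from $0$ to $1$, the point $s_\theta$ runs
from $0$ to $s$, with $\partial_\theta s_\theta=-(1-s_\theta)\ln(1-s)$.
Therefore
\begin{equation*}
F(s)=\int_0^1F'(s_\theta)\,\partial_\theta s_\theta\,d\theta
=\ln(1-s)\int_0^1E(s_\theta)\,d\theta.
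\end{equation*}
This is \eqref{eq:average}, since $4p(1-p)=1-s$ when $p=(1-\sqrt s)/2$.
As $r$ is even, Lemma~\ref{lem:average} now yields
\begin{equation}\label{eq:moments}
r(x)=D(x^2)=\int_{[0,1]}\frac{\nu(dt)}{1-x^2t}=\sum_{n\ge0}d_nx^{2n}
\end{equation}
for $0<|x|<1$, and by continuity also for $x=0$.

\section{Strict positivity and consequences}

Each $d_n$ is strictly positive, because $\nu$ has a strictly positive density
on $(0,1)$. As $p\downarrow0$, both logarithms in the definition of $R(p)$ are
asymptotic to $\ln p$, so $r(\pm1)=1$. Monotone convergence in
\eqref{eq:moments} then shows that $\sum_nd_n=1$, and this is
\eqref{eq:series} at $x=\pm1$.

For every $k\ge0$, the power series of $r^{(k)}$ has nonnegative coefficients,
not all zero. So $r^{(k)}\ge0$ on $[0,1)$ and $r^{(k)}>0$ on $(0,1)$. Lastly,
for $0<p<1$,
\begin{equation*}
R''(p)=8d_1+4\sum_{n\ge2}2n(2n-1)\,d_n(1-2p)^{2n-2},
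\end{equation*}
where $d_1>0$ and the sum is positive except at $p=1/2$, where it vanishes.
This gives the inequalities for $R''$. Being continuous on $[0,1]$, the
function $R$ is strictly convex on the closed interval.
Theorem~\ref{thm:main} is proved.

\paragraph{Remark.}
By the identity theorem, $D$ is the analytic continuation studied in
\cite{deGraaf}, and $\pi w$ is the boundary density computed in Lemma~4 there.
Thus \eqref{eq:w} also proves \cite[Lemma~5]{deGraaf}, the inequality for
which interval arithmetic was used. The inequality $\Im E>0$ can alternatively
be deduced from the quotient criterion of Ruscheweyh, Salinas, and Sugawa
\cite[Theorem~1.10]{rss} or its extension \cite[Lemma~1]{pin26}. The
weighted-mean argument that we used instead is an instance of l'Hospital's
rule for monotonicity \cite{pin02}.

\paragraph{Use of AI tools.}
An AI system found the argument and wrote this note. No step of the proof
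depends on a machine computation.

\end{document}
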